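\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Pricing monotone Bermudan options with trees and forests of dimension-free depth in totally positive Black--Scholes models}
\author{Claude}
\date{Autonomous unpublished manuscript}

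\begin{document}
\maketitle

\begin{abstract}
We study the Longstaff--Schwartz algorithm with greedy regression trees or random forests when the number $d$ of assets is arbitrarily large and the exercise dates are fixed. The model is Black--Scholes, with bounded volatilities and nonnegative partial correlations. The payoff is any monotone function satisfying a Lipschitz condition for the sup norm of the log-prices, such as the call on the maximum. If each node examines a fixed proportion of the assets, we prove that a given accuracy is reached with a depth independent of $d$ and $O((\log d)^{3/2})$ paths. If the model and the payoff are symmetric, one random direction per node is enough, and the number of paths is then independent of $d$ too. The proof rests on a new variance inequality for Gaussian measures restricted to boxes. The error bound is a small negative power of the depth. For single trees, we show that the exponent must deteriorate as dates are added, and that the result fails if the correlations are only assumed nonnegative.
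\end{abstract}

{\bf keywords}: Regression trees, Random forests, Bermudan options, High dimension, Total positivity

\section{Introduction}

Pricing a Bermudan option requires its continuation value at each exercise date. The algorithm of \citet{LS} (LS) estimates these functions by regression on simulated paths, and the choice of the regression method becomes critical when there are many assets. \citet{EHL} proposed regression trees and random forests, and reported good prices with forests for a put on 40 assets and a call on the maximum of 50 assets. Their theory does not address this behaviour. It treats single trees in a fixed dimension $d$, and lets the number of paths and the depth go to infinity one after the other. It also relies on occasional midpoint cuts that shrink the cells in all directions, which takes a depth of at least $d$. We ask whether the algorithm still works when the depth is far smaller than $d$, so that most assets are never looked at along a branch.

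Earlier work on this question falls into two classes. The first concerns optimal stopping. The convergence of LS was proved by \citet{CLP}, and \citet{Egloff} and \citet{Zanger} gave error bounds. These results assume a global least squares fit, as do those of \citet{LL} for neural networks. \citet{Gonon} shows that networks of size polynomial in $d$ can represent the value function, but does not analyse their training. Nested simulation \citep{BG} is insensitive to $d$, but it simulates anew at each decision instead of fitting an exercise rule. Other ways of building exercise rules from trees are studied by \citet{CM} and \citet{AZ}.

The second class concerns greedy trees. Guarantees are known for additive functions \citep{SBV,KT}, for sparse functions of binary variables under a submodularity condition \citep{SZ}, and under the assumption that every cell admits a sufficiently good cut \citep{CVFL,MW}. Some structure is needed in high dimension \citep{TKB}. Closest to our approach, \citet{BLT} analyse greedy classification trees for monotone targets under product distributions, by relating the gain of a cut to the influence of a variable. \citet{Biau} estimates monotone functions of bounded influence on the discrete cube with a Fourier method. None of this covers the continuation value of a max-call on correlated assets, which is neither additive nor sparse.

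Our main results are Theorems~\ref{thm:main} and~\ref{thm:forest}. Fix the exercise dates. Consider a Black--Scholes model with bounded volatilities and nonnegative partial correlations, and monotone payoffs satisfying the Lipschitz condition (H2) below. Use $B\ge1$ trees of depth $p$ at each date, each trained on $m$ paths and examining $v$ random assets per node. If $v/d$ is bounded below, or if the problem is symmetric in the assets, then
\[
 \E\,|\text{computed price}-\text{true price}|\ \le\ C\,H\left(\frac1p+\frac{\sqrt{B2^p\log(vm)}}{m^{1/3}}\right)^{\gamma},
\]
where $C$ and $\gamma>0$ do not depend on $d$. For calls and puts, the scale $H$ is at most the strike plus the price. The cuts are those found by the greedy search on the data, and the same paths are reused at all dates. The symmetric case contains the trees of \citet{EHL} and the two high-dimensional contracts mentioned above. To our knowledge, this is the first such guarantee for the max-call. The bound is about the dependence on $d$: the exponent $\gamma$ is very small, and the number of paths it requires is exponential in a power of the inverse accuracy.

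The main step is Theorem~\ref{thm:partition}. It says that if no single cut noticeably improves a partition into boxes, then the partition already captures almost all the variance of the continuation value. Hypercontractivity has been used for conclusions of this kind under product measures since \citet{KKL}, \citet{Friedgut} and \citet{BKS}; see \citet{Austin} and \citet{Bouyrie} for continuous variables. Revealing positively dependent coordinates one at a time is an idea used by \citet{GG}. Here the law inside a cell is a truncated correlated Gaussian, and $d$ small contributions have to be summed without losing a factor $d$. The new ingredient that does this is the energy estimate of Lemma~\ref{lem:energy}.

Sections~\ref{sec:trees} and~\ref{sec:LS} define the trees and the algorithm. Section~\ref{sec:cv} proves the convergence for single trees, and Section~\ref{sec:forests} treats forests. Section~\ref{sec:examples} gives examples and two lower bounds.

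\section{Regression trees}
\label{sec:trees}

Fix a depth $p\ge1$, an integer $1\le v\le d$ and a probability $0\le q<1$. Each internal node of the complete binary tree of depth $p$ receives a \emph{mark}. It consists of a uniformly drawn set of $v$ \emph{candidate} coordinates and an independent coin, which declares the node \emph{optimized} with probability $1-q$. Marks are independent of each other and of the data.

Given a sample in $\R^d\times\R_+$, we start from the cell $\R^d$. The cell $A$ of a node is divided into $A\cap\{x_i\le z\}$ and $A\cap\{x_i>z\}$, where $i$ is a candidate and $z\in[-\infty,\infty]$. An infinite threshold leaves the cell unchanged. At an optimized node, $(i,z)$ minimizes the empirical squared error obtained by fitting one constant on each part. At the other nodes, any prescribed rule may be used, for instance a midpoint cut. This rule and the resolution of ties depend only on the cell, its data and its mark.

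We denote by $\cA_\ell$ the partition after $\ell$ levels. On each cell of $\cA_p$, the tree $\hat\cT$ equals the average response, or $0$ if the cell contains no data. More generally, a function is \emph{compatible} with the marks if it is obtained by choosing any candidate and any threshold at each node, and any value at each leaf.

The choice $v=d$, $q=0$ is CART. The choice $v=1$ gives the trees of \citet{EHL}. Since the prescribed rule and the ties are arbitrary, the definition covers trees built on prices, on log-prices, or on coordinates mapped increasingly to $[0,1]$.

\section{LS algorithm with regression trees}
\label{sec:LS}

\subsection{Notation and assumptions}

Let $0=t_0<t_1<\dots<t_N=T$, with $N\ge2$. Let $X$ be a centered $d$-dimensional Brownian motion with $X_0=0$ and $\Cov(X_t)=t\Sigma$. The prices are $S^i_t=S^i_0\exp(b_it+X^i_t)$, and the discounted payoff at $t_j$ is $Z_j=h_j(X_{t_j})\ge0$. Initial prices, drifts and discounting are absorbed in the functions $h_j$. We make two assumptions.

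\begin{itemize}
\item[(H1)] $\Sigma$ is invertible, $\Sigma_{ii}\le\bar\sigma^2$ for all $i$, and $(\Sigma^{-1})_{ik}\le0$ for $i\ne k$.
\item[(H2)] The $h_j$ are all coordinatewise nondecreasing, or all nonincreasing. There is $H>0$ such that $\E Z_j\le H$ and
\[
 H+h_j(y)\le e^{|x-y|_\infty}\,(H+h_j(x))\qquad\text{for all } j,x,y.
\]
\end{itemize}
The sign condition in (H1) means that the partial correlations are nonnegative, or equivalently that the density of $X_t$ is totally positive of order two. We call the problem \emph{symmetric} if $\Sigma$ and all the $h_j$ are invariant under permutations of the assets.

The value functions $V_j$ and the continuation values $f_j$ are given by
\begin{equation}
\label{eq:dp}
 V_N=h_N,\qquad f_j(x)=\E\,V_{j+1}(x+X_{t_{j+1}}-X_{t_j}),\qquad V_j=\max(h_j,f_j).
\end{equation}
The price is $U_0=V_0(0)$.

\subsection{Description of the algorithm}

We simulate $M$ independent paths, once for all dates, and set $\hat\tau_N=N$. For $j=N-1,\dots,1$, we draw new marks and fit a tree $\hat f_j$ to the $M$ pairs $(X_{t_j},Z_{\hat\tau_{j+1}})$. We then set
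\[
 \hat\tau_j=j\,\ind{Z_j\ge\hat f_j(X_{t_j})}+\hat\tau_{j+1}\ind{Z_j<\hat f_j(X_{t_j})}.
\]
All paths enter the regressions, whether in the money or not. Let $P_M$ be the empirical measure of the paths, and let $P$ denote integration over a new path with the fitted functions frozen. The in-sample price and the value of the fitted exercise rule are
\[
 \hat U_0=\max(Z_0,P_MZ_{\hat\tau_1}),\qquad \hat L_0=\max(Z_0,PZ_{\hat\tau_1})\le U_0 .
\]
The second quantity is the one estimated by resimulation.

\section{Convergence of the algorithm}
\label{sec:cv}

\subsection{Notation}

Until Section~\ref{sec:price}, we consider a single regression. There, $X=(X_1,\dots,X_d)$ has a centered Gaussian law $\mu$ whose precision matrix $Q$ satisfies
\begin{equation}
\label{eq:Q}
 Q_{ik}\le0\quad(i\neq k),\qquad (Q^{-1})_{ii}\le s^2 .
\end{equation}
We write $\|\cdot\|$ for the norm of $L^2(\mu)$. Inequalities between vectors are coordinatewise. A function is \emph{admissible} if it is nondecreasing and locally Lipschitz, and if it and its gradient grow at most exponentially. Let $\cM(\Lambda)$ be the set of admissible $f$ with
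\[
 \|f\|\le\Lambda,\qquad \Big\|\sum_{i=1}^d\partial_if\Big\|\le\Lambda .
\]

A box is a product of intervals, and boxes of measure zero are ignored. The symbols $\E_A$, $\Var_A$ and $\Cov_A$ refer to $\mu(\cdot\,|A)$. For an admissible $f$ and a finite partition $\cA$ into boxes, we set
\[
 u^A=\E_A\nabla f,\qquad c^A=\big(\Cov_A(f,X_i)\big)_{i\le d},\qquad
 \Theta(\cA)=\sum_{A\in\cA}\mu(A)\sqrt{u^A\cdot c^A}.
\]
Both vectors are nonnegative, the second by (P1) below. Let $\Pi_\cA$ be the orthogonal projection onto the functions that are constant on the cells of $\cA$. For $F\in L^2(\mu)$, the gain of direction $i$ in $A$ is
\[
 \cG^i_A(F)=\sup_z\frac{\Cov_A(F,\ind{X_i>z})^2}{\Var_A(\ind{X_i>z})}\qquad(0/0=0).
\]
Thus $\mu(A)\cG_A^i(F)$ is the supremum of the increases of $\|\Pi_\cA F\|^2$ that can be obtained by cutting $A$ along $i$. Finally, for $0<\rho<1$, let
\[
 T_\rho\psi(x)=\int\psi\big(\rho x+\sqrt{1-\rho^2}\,y\big)\,\mu(dy),\qquad \kappa=\frac{1-\rho^2}{1+\rho^2}.
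\]

We use three classical facts.
\begin{itemize}
\item[(P1)] \emph{The FKG inequality} \citep{KR}. Under a density proportional to $e^{-x^\top Qx/2}\prod_i\phi_i(x_i)$, with $\phi_i\ge0$ and $Q_{ik}\le0$ for $i\ne k$, any two nondecreasing square integrable functions have a nonnegative covariance. In particular, the principal submatrices of $Q$ have inverses with nonnegative entries.
\item[(P2)] \emph{The Pr\'ekopa and Brascamp--Lieb theorems} \citep{BL}. Marginals of log-concave functions are log-concave. If a density on $\R$ is the product of a Gaussian density of variance $\sigma^2$ and a log-concave function, then $\Var\phi\le\sigma^2\E(\phi')^2$ for all locally Lipschitz $\phi$.
\item[(P3)] \emph{Hypercontractivity} \citep{Nelson}. We have $\|T_\rho\psi\|_{L^r(\mu)}\le\|\psi\|$ for $r=1+\rho^{-2}$.
\end{itemize}

\subsection{Convergence of the conditional expectations}

\subsubsection{Preliminary results}

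Fix a box $A$. Without truncation, Gaussian integration by parts would give $Qc^A=u^A$. Our first lemma shows that the boundary terms have a favourable sign.

\begin{lemma}
\label{lem:ibp}
For every admissible $f$, we have $Qc^A\le u^A$. This remains true if $\mu$ has a nonzero mean.
\end{lemma}

\begin{proof}
Write $A=\prod_iA_i$ and $W(x)=\sum_i\operatorname{dist}(x_i,A_i)^2$. Let $\nu_n$ be the probability measure proportional to $e^{-nW}\mu$. Integration by parts gives
\[
 \E_{\nu_n}\partial_if=\Cov_{\nu_n}\big(f,(QX)_i\big)+n\Cov_{\nu_n}(f,\partial_iW).
\]
Since $\partial_iW$ is a nondecreasing function of $x_i$, the last covariance is nonnegative by (P1). We drop it and let $n\to\infty$, using dominated convergence.
\end{proof}

We now reveal the coordinates one at a time. Let $\E_k$, $\Var_k$ and $\Cov_k$ refer to $\mu(\cdot\,|A)$ conditioned on $X_1,\dots,X_k$. Under this law, $X_{>k}=(X_i)_{i>k}$ is a Gaussian vector restricted to a box, with precision matrix $Q_{>k}=(Q_{il})_{i,l>k}$. Hence (P1) and Lemma~\ref{lem:ibp} apply to it.

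Put $\beta_k=(-Q_{ik})_{i>k}\ge0$. Increasing $x_k$ by $\delta>0$ multiplies the conditional density by the nondecreasing function $e^{\delta\beta_k\cdot x_{>k}}$, up to normalization. By (P1),
\begin{equation}
\label{eq:mono}
 \E_kf\text{ is a nondecreasing function of }x_k\text{ for every admissible } f.
\end{equation}

Let $\sigma_k^2$ be the conditional variance of $X_k$ given $X_1,\dots,X_{k-1}$ under the \emph{untruncated} law $\mu$, and set
\[
 \ell_k=\sigma_k\,\big(0,\dots,0,1,\;Q_{>k}^{-1}\beta_k\big)\in\R_+^d,
\]
with the $1$ in position $k$. Under $\mu$, the $k$-th increment of the martingale $\E[X|X_1,\dots,X_k]$ is $\ell_k$ times a standard normal variable. Therefore
\begin{equation}
\label{eq:chol}
 \sum_{k=1}^d\ell_k\ell_k^\top=Q^{-1}.
\end{equation}
Truncation multiplies the conditional density of $X_k$ by $\mu(A|x_1,\dots,x_k)$, which is log-concave in $x_k$. By (P2),
\begin{equation}
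\label{eq:poincare}
 \Var_{k-1}\phi(X_k)\le\sigma_k^2\,\E_{k-1}\phi'(X_k)^2,\qquad\text{and likewise}\qquad \Var_A\phi(X_i)\le s^2\,\E_A\phi'(X_i)^2 .
\end{equation}

The next lemma bounds all the conditional covariances at once in terms of the unconditional ones, which are those a single cut can detect.

\begin{lemma}
\label{lem:energy}
Let $f$ be admissible and $w_k=\sigma_k^{-1}\,\E_A\Cov_{k-1}(f,X_k)$. Then
\[
 \sum_{k=1}^dw_k^2\le2\,u^A\cdot c^A .
\]
\end{lemma}

\begin{proof}
For $1\le k\le d+1$, define the vector $c^k=\E_A\Cov_{k-1}(f,X)$. Then $c^1=c^A$, $c^{d+1}=0$, and $c^k_i=0$ for $i<k$. Applying Lemma~\ref{lem:ibp} conditionally on $X_1,\dots,X_{k-1}$ and averaging, we get
\begin{equation}
\label{eq:sub}
 (Qc^k)_i\le u_i^A\qquad\text{for } i\ge k .
\end{equation}
By the law of total covariance,
\[
 z^k:=c^k-c^{k+1}=\E_A\Cov_{k-1}(\E_kf,\E_kX).
\]
By \eqref{eq:mono}, each coordinate is an average of covariances of two nondecreasing functions of $X_k$. Thus $z^k\ge0$. Moreover, $z^k_i=0$ for $i<k$ and $z^k_k=\sigma_kw_k$.

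Consider the energy $\mathcal E(c)=2u^A\cdot c-c^\top Qc$. Expanding and using \eqref{eq:sub}, we find
\[
 \mathcal E(c^k)-\mathcal E(c^{k+1})=2(u^A-Qc^k)\cdot z^k+(z^k)^\top Qz^k\ \ge\ (z^k)^\top Qz^k .
\]
The vector $z^k$ is supported on $\{k,\dots,d\}$ and $(Q_{>k-1}^{-1})_{kk}=\sigma_k^2$. The Cauchy--Schwarz inequality therefore gives $(z^k)^\top Qz^k\ge(z^k_k)^2/\sigma_k^2=w_k^2$. Summing over $k$, we obtain $\sum_kw_k^2\le\mathcal E(c^A)\le2u^A\cdot c^A$.
\end{proof}

\begin{lemma}
\label{lem:cov}
Let $f$ and $g$ be admissible, with $g$ smooth. Suppose that $\ell_k\cdot\nabla g\le a_k+r_k$ for every $k$, where $a_k\ge0$ is a constant and $r_k\ge0$ belongs to $L^2(\mu)$. Then, with $|\cdot|$ the Euclidean norm,
\[
 \Cov_A(f,g)\le|a|\sqrt{2\,u^A\cdot c^A}+\sqrt{\Var_A(f)\;\E_A|r|^2}.
\]
\end{lemma}

\begin{proof}
We differentiate the conditional density. Lemma~\ref{lem:ibp} and the nonnegativity of $\beta_k$ and $Q_{>k}^{-1}$ then give
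\begin{align*}
 \partial_k\E_kg&=\E_k\partial_kg+\beta_k\cdot\Cov_k(g,X_{>k})\\
 &\le\E_k\partial_kg+\beta_k\cdot Q_{>k}^{-1}\,\E_k\nabla_{>k}\,g
 =\frac{\E_k[\ell_k\cdot\nabla g]}{\sigma_k}\le\frac{a_k+\E_kr_k}{\sigma_k}.
\end{align*}
Fix $x_1,\dots,x_{k-1}$ and let $\phi$ be a primitive, in $x_k$, of $(\partial_k\E_kg-a_k/\sigma_k)^+$. Then $0\le\sigma_k\phi'\le\E_kr_k$, so $\Var_{k-1}\phi\le\E_{k-1}r_k^2$ by \eqref{eq:poincare}. The function $a_kx_k/\sigma_k+\phi-\E_kg$ is nondecreasing in $x_k$, and so is $\E_kf$. Their covariance is nonnegative, which yields
\[
 \Cov_{k-1}(\E_kf,\E_kg)\le\frac{a_k}{\sigma_k}\Cov_{k-1}(f,X_k)+\sqrt{\Var_{k-1}(\E_kf)\;\E_{k-1}r_k^2}.
\]
Take $\E_A$ and sum over $k$. The left side becomes $\Cov_A(f,g)$, and the first term on the right becomes $a\cdot w$. We also have $\sum_k\E_A\Var_{k-1}(\E_kf)=\Var_Af$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:energy} conclude the proof.
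\end{proof}

The last lemma passes from covariances to cuts. It follows the argument used for additive models by \citet{KT}.

\begin{lemma}
\label{lem:cut}
For every admissible $f$ and every $i$, we have $c_i^A\le6s\sqrt{\cG_A^i(f)}$.
\end{lemma}

\begin{proof}
Let $\bar x=\E_AX_i$. Applying \eqref{eq:poincare} to $x-\bar x$ and to $(x-\bar x)^2$ gives $\E_A(X_i-\bar x)^4\le5s^4$. Hence $\Var_A\ind{X_i>z}\le\min(1,5s^4|z-\bar x|^{-4})$, and
\[
 c_i^A=\int_\R\Cov_A(f,\ind{X_i>z})\,dz\le\sqrt{\cG_A^i(f)}\int_\R\min\big(1,\sqrt5\,s^2z^{-2}\big)\,dz .
\]
The integral equals $4\cdot5^{1/4}s\le6s$.
\end{proof}

\subsubsection{Approximation on a partition into boxes}

\begin{theorem}
\label{thm:partition}
Assume \eqref{eq:Q} and let $f,\psi\in\cM(\Lambda)$. For every finite partition $\cA$ into boxes, every $0<\rho<1$ and every $\lambda\ge1$,
\begin{equation}
\label{eq:partition}
 \|f-\Pi_\cA f\|^2\le3s\Lambda\,\lambda\,\Theta(\cA)+2s^2\Lambda^2\lambda^{-\kappa}+2\|f-T_\rho\psi\|^2 .
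\end{equation}
Moreover,
\begin{equation}
\label{eq:theta}
 \Theta(\cA)\le\sqrt{6s\Lambda}\;\Big(\sum_{A\in\cA}\mu(A)\max_i\cG^i_A(f)\Big)^{1/4}.
\end{equation}
\end{theorem}

\begin{proof}
The function $g=T_\rho\psi$ is admissible and smooth. Put $\psi_k=\ell_k\cdot\nabla\psi\ge0$ and $g_k=\ell_k\cdot\nabla g=\rho\,T_\rho\psi_k\ge0$. The entries of $Q^{-1}$ are at most $s^2$, so \eqref{eq:chol} gives
\[
 \sum_k\|\psi_k\|^2=\int\nabla\psi^\top Q^{-1}\nabla\psi\,d\mu\le s^2\Lambda^2 .
\]
Choose $a_k=\lambda\int g_k\,d\mu$ and $r_k=g_k\ind{g_k>a_k}$. This choice is the same for all cells, and $|a|\le\lambda s\Lambda$. By Markov's inequality, $\mu(g_k>a_k)\le1/\lambda$. Since $1-2/(1+\rho^{-2})=\kappa$, H\"older's inequality and (P3) give $\|r_k\|^2\le\lambda^{-\kappa}\|\psi_k\|^2$. Thus $\int|r|^2d\mu\le s^2\Lambda^2\lambda^{-\kappa}$.

In each cell, write $\Var_Af=\Cov_A(f,g)+\Cov_A(f,f-g)$. By Lemma~\ref{lem:cov} and the inequality $xy\le x^2/4+y^2$,
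\[
 \Var_Af\le|a|\sqrt{2\,u^A\cdot c^A}+\tfrac12\Var_Af+\E_A|r|^2+\E_A(f-g)^2 .
\]
Rearranging and summing with the weights $\mu(A)$ proves \eqref{eq:partition}.

By Lemma~\ref{lem:cut}, $u^A\cdot c^A\le6s\,|u^A|_1\max_i\sqrt{\cG_A^i(f)}$. As $\sum_A\mu(A)|u^A|_1=\int\sum_i\partial_if\,d\mu\le\Lambda$, H\"older's inequality gives \eqref{eq:theta}.
\end{proof}

\subsection{Convergence of the Monte Carlo approximation}

\subsubsection{Trees grown on a sample}

In the LS algorithm, the response is produced by a rule fitted on the same paths, and its regression function need not be monotone. We therefore use the following setting.

The variable $X$, of law $\mu$, is defined on a space with probability $P$. We are given $m$ points of this space, with empirical measure $P_m$, and a response function $Y$ with values in $[0,b]$. The points and the function $Y$ may be random and dependent, but they are jointly independent of the marks of the tree. Let $F$ be the regression function of $Y$ on $X$ under $P$, and set
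\[
 D=\sup_\varphi\big|(P_m-P)\big(2Y\varphi(X)-\varphi(X)^2\big)\big|,
\]
where $\varphi$ ranges over the $[0,b]$-valued functions compatible with the marks.

\begin{proposition}
\label{prop:greedy}
Assume \eqref{eq:Q}, let $f,\psi\in\cM(\Lambda)$, and put $\varepsilon=1/p+\E D+\E\|F-f\|^2$. Set $\bar\varepsilon=\varepsilon d/v$. If $\mu$ and $f$ are invariant under permutations of the coordinates, one may instead set $\bar\varepsilon=\varepsilon^{1/4}$. If $\bar\varepsilon\le1$, then for all $\lambda\ge1$ and $0<\rho<1$,
\[
 \E\|\hat\cT-f\|^2\le C\big(\lambda\,\bar\varepsilon^{1/4}+\lambda^{-\kappa}+\|f-T_\rho\psi\|^2\big),
\]
where $C$ depends only on $s$, $\Lambda$ and $q$.
\end{proposition}

\begin{proof}
{\bf Step 1: some level has a small gain.}
For a partition $\cA$, let $J(\cA)$ and $J_m(\cA)$ be the maxima of $P(2Y\varphi-\varphi^2)$ and $P_m(2Y\varphi-\varphi^2)$ over the $[0,b]$-valued functions $\varphi$ that are constant on its cells. Then $J(\cA)=\|\Pi_\cA F\|^2$, and $|J-J_m|\le D$ on all partitions allowed by the marks.

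Modify the cuts at the optimized nodes of level $\ell$ in any way, using candidate directions. By the definition of the tree, the resulting refinement $\cA'$ of $\cA_\ell$ satisfies $J_m(\cA')\le J_m(\cA_{\ell+1})$. Hence $J(\cA')\le J(\cA_{\ell+1})+2D$. Writing $I(A)$ for the candidate set of $A$ and taking the supremum over $\cA'$, we get
\[
 G_\ell(F):=\sum_{A\in\cA_\ell\text{ optimized}}\mu(A)\max_{i\in I(A)}\cG_A^i(F)\le J(\cA_{\ell+1})-J(\cA_\ell)+2D .
\]
We also have $\cG_A^i(f)\le2\cG_A^i(F)+2\E_A(F-f)^2$ and $\E\|F\|^2\le2\Lambda^2+2$. Summing over the levels shows that, for every $1\le p'\le p$, there is a deterministic $\ell<p'$ such that
\begin{equation}
\label{eq:level}
 \E\,G_\ell(f)\le C(1/p'+\varepsilon).
\end{equation}

{\bf Step 2: for some $\ell<p$, $\E\,\Theta(\cA_\ell)\le C\bar\varepsilon^{1/4}$.}
The marks of level $\ell$ are independent of $\cA_\ell$. A node is optimized and has a given direction among its candidates with probability $(1-q)v/d$. Therefore
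\[
 \E\,G_\ell(f)\ge(1-q)\frac vd\;\E\sum_{A\in\cA_\ell}\mu(A)\max_i\cG_A^i(f).
\]
Together with \eqref{eq:theta} and with \eqref{eq:level} for $p'=p$, this gives $\E\,\Theta(\cA_\ell)\le C(\varepsilon d/v)^{1/4}$.

Now consider the invariant case, where we need the bound $C\varepsilon^{1/16}$. If $v/d\ge\sqrt\varepsilon$, we have just proved it. If $\varepsilon>1/16$, it follows from \eqref{eq:theta} and $\cG^i_A(f)\le\Var_Af$. Otherwise, take $\ell$ as in \eqref{eq:level} with $p'=\lceil\varepsilon^{-1/4}\rceil\le p$. Then $\ell v/d\le\varepsilon^{1/4}\le1/2$.

For $A\in\cA_\ell$, let $\cK(A)$ be the set of the at most $\ell$ coordinates cut by its ancestors. By invariance, $\cG_A^i(f)$ takes the same value $\cG_A^*$ for all $i\notin\cK(A)$. The candidate set contains such a coordinate with probability at least $1-\ell/d\ge1/2$. Hence \eqref{eq:level} gives
\[
 \E\sum_A\mu(A)\,\cG_A^*\le C\varepsilon^{1/4}.
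\]
For fixed $x$ and $i$, the node containing $x$ at a given level has $i$ among its candidates with probability $v/d$. Denoting by $A(x)$ the cell of $\cA_\ell$ that contains $x$, we deduce
\[
 \E\sum_A\mu(A)\sum_{i\in\cK(A)}u_i^A=\int\sum_i\P\big(i\in\cK(A(x))\big)\,\partial_if(x)\,\mu(dx)\le\frac{\ell v}d\,\Lambda\le\Lambda\varepsilon^{1/4}.
\]
Finally, Lemma~\ref{lem:cut} gives
\[
 u^A\cdot c^A\le6s\,|u^A|_1\sqrt{\cG_A^*}+6s\sqrt{\Var_Af}\sum_{i\in\cK(A)}u_i^A .
\]
By H\"older's inequality, $\E\,\Theta(\cA_\ell)\le C(\varepsilon^{1/16}+\varepsilon^{1/8})$, as required.

{\bf Step 3: the leaf values.}
The tree $\hat\cT$ attains $J_m(\cA_p)$, so $P(2Y\hat\cT-\hat\cT^2)\ge J(\cA_p)-2D$. Since $\cA_p$ refines $\cA_\ell$,
\[
 \|\hat\cT-F\|^2\le\|F-\Pi_{\cA_p}F\|^2+2D\le\|F-\Pi_{\cA_\ell}f\|^2+2D .
\]
It follows that $\E\|\hat\cT-f\|^2\le4\,\E\|f-\Pi_{\cA_\ell}f\|^2+6\varepsilon$. We conclude with \eqref{eq:partition}, Step 2 and $\varepsilon\le\bar\varepsilon^{1/4}$.
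\end{proof}

\subsubsection{A uniform law of large numbers}

The function classes below contain countable subclasses that are dense for pointwise convergence, so their suprema are measurable.

\begin{lemma}
\label{lem:ulln}
Fix the marks and let $L\ge2^p$. Let $\cY$ be a class of $[0,b]$-valued functions having at most $(v(n+1)^2)^L$ different restrictions to any $n$ points. For $n\ge3$ independent points of any law $P$,
\[
 \E\sup_{Y\in\cY,\,\varphi}\big|(P_n-P)(2Y\varphi-\varphi^2)\big|\le Cb^2\sqrt{\frac{L\log(vn)}n},
\]
where $\varphi$ ranges over the compatible $[0,b]$-valued functions and $C$ is universal.
\end{lemma}

\begin{proof}
There are at most $(v(n+1))^{2^p}$ ways to allocate $n$ points to the leaves. Rounding the leaf values to multiples of $b/n$ leaves $(n+1)^{2^p}$ choices and changes $2Y\varphi-\varphi^2$ by at most $2b^2/n$. Up to this error, the class produces at most $(v(n+1)^2)^{2L}$ vectors on the sample, with entries bounded by $b^2$. The result follows from symmetrization and Hoeffding's bound on the maximum of finitely many Rademacher averages.
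\end{proof}

We first record a consequence for ordinary regression, which needs neither additivity nor sparsity.

\begin{corollary}
Assume \eqref{eq:Q} and $v\ge\alpha d$. Let $Y\in[0,1]$ have a regression function $f\in\cM(\Lambda)$, and grow $\hat\cT$ on $M$ independent copies of $(X,Y)$. Put $\eta=1/p+\sqrt{2^p\log(dM)/M}$. There are $C,\eta_0>0$, depending only on $s,\Lambda,q,\alpha$, such that for $M\ge3$ and $\eta\le\eta_0$,
\[
 \E\|\hat\cT-f\|^2\le C\,\frac{\log\log(1/\eta)}{\log(1/\eta)} .
\]
\end{corollary}

\begin{proof}
Here $F=f$, and $\bar\varepsilon\le C\eta$ by Lemma~\ref{lem:ulln}. Since $(1-\rho^n)^2\le n(1-\rho)$, the Hermite expansion of $f$ gives
\[
 \|f-T_\rho f\|^2\le(1-\rho)\int\nabla f^\top Q^{-1}\nabla f\,d\mu\le(1-\rho)s^2\Lambda^2 .
\]
Apply Proposition~\ref{prop:greedy} with $\psi=f$, $\lambda=\eta^{-1/8}$ and $1-\rho=8\log\log(1/\eta)/\log(1/\eta)$, and use $\kappa\ge1-\rho$.
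\end{proof}

\subsubsection{Convergence of the price}
\label{sec:price}

We return to the setting of Section~\ref{sec:LS} and define
\[
 \theta_j=\frac{t_{j+1}-t_j}{32\,t_{j+1}},\qquad\gamma=\frac12\prod_{j=1}^{N-1}\theta_j .
\]

\begin{theorem}
\label{thm:main}
Assume {\rm(H1)}, {\rm(H2)} and one of the following conditions:
\begin{itemize}
\item[\rm(a)] $v\ge\alpha d$, where $\alpha>0$;
\item[\rm(b)] the problem is symmetric, and $v$ is arbitrary.
\end{itemize}
Then, for all $d\ge1$, $p\ge1$ and $M\ge3$,
\[
 \E|\hat U_0-U_0|+\E[U_0-\hat L_0]\le C\,H\left(\frac1p+\frac{\sqrt{2^p\log(vM)}}{M^{1/3}}\right)^{\gamma}.
\]
The constant $C$ depends only on the dates, on $\bar\sigma$, on $q$ and, in case {\rm(a)}, on $\alpha$.
\end{theorem}

For a given accuracy relative to $H$, one can thus choose $p$ independently of $d$ and then take $M$ of order $(\log 2v)^{3/2}$. In case (b) with $v=1$, neither $p$ nor $M$ depends on $d$.

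\begin{proof}
We may assume that $H=1$ and, replacing $X$ by $-X$ if necessary, that the payoffs are nondecreasing. Let $\eta$ be the quantity in parentheses. With Section~\ref{sec:forests} in mind, we write $m$ for the number of paths used by a tree; here $m=M$. Let $\|\cdot\|_j$ be the $L^2$ norm for the law $\mu_j$ of $X_{t_j}$. For $j\ge1$, this law satisfies \eqref{eq:Q} with $s=\bar\sigma\sqrt T$.

{\bf Step 1: regularity of the continuation values.}
By (H2), $\log(1+Z_j)$ is an $s$-Lipschitz function of a standard Gaussian vector, with mean at most $\log2$. Gaussian concentration gives $\E(1+Z_j)^n\le2^ne^{n^2s^2/2}$. All moments of $Z^*=\max_jZ_j$ are therefore bounded independently of $d$. In particular, it suffices to prove the theorem when $\eta$ is below a small constant.

Monotonicity and the inequality $1+h(y)\le e^{|x-y|_\infty}(1+h(x))$ are preserved by maxima, translations and averages. By \eqref{eq:dp}, they hold for $V_j$ and $f_j$. These functions are thus admissible, with $\sum_i\partial_iV_j\le1+V_j$ and $\sum_i\partial_if_j\le1+f_j$. Moreover, $0\le f_j\le V_j\le\E[Z^*|X_{t_j}=\cdot\,]$.

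For $1\le j<N$, take $\mu=\mu_j$, $\rho^2=t_j/t_{j+1}$ and $\psi(y)=V_{j+1}(y/\rho)$. The image of $\mu_j$ under $y\mapsto y/\rho$ is $\mu_{j+1}$, and we obtain
\begin{equation}
\label{eq:smooth}
 f_j=T_\rho\psi,\qquad f_j,\psi\in\cM(C).
\end{equation}
In case (b), $\mu_j$ and $f_j$ are invariant under permutations.

{\bf Step 2: propagation of the errors.}
We use the standard argument of \citet{CLP}. Let $F_j$ be the regression function of $Z_{\hat\tau_{j+1}}$ on $X_{t_j}$ under $P$. The value $\hat V_k$ of the fitted rule equals $h_k$ on $\{h_k\ge\hat f_k\}$ and $F_k$ elsewhere. On the first set, $V_k-\hat V_k=(f_k-h_k)^+$. On the second, $V_k-\hat V_k=(h_k-f_k)^++f_k-F_k$. In both cases,
\[
 0\le V_k-\hat V_k\le|\hat f_k-f_k|+f_k-F_k .
\]
Taking conditional expectations and starting from $F_{N-1}=f_{N-1}$, we get
\begin{equation}
\label{eq:prop}
 \|F_j-f_j\|_j\le\sum_{k=j+1}^{N-1}\|\hat f_k-f_k\|_k\qquad(0\le j<N).
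\end{equation}

{\bf Step 3: one regression.}
Put $e_j=\E\|\hat f_j-f_j\|_j^2$ and $b=m^{1/12}$. By Step 1, $\E[(Z^*)^2\ind{Z^*>b}]\le Cm^{-2}$. Let $\hat\cT$ be the tree grown at date $j$ with the same marks and paths as $\hat f_j$, but with the response $Y=\min(Z_{\hat\tau_{j+1}},b)$. The two trees coincide unless $Z^*>b$ on one of the $m$ paths, and $\hat f_j$ is bounded by the largest of these $m$ values of $Z^*$. Hence
\begin{equation}
\label{eq:trunc}
 e_j\le\E\|\hat\cT-f_j\|_j^2+C/m .
\end{equation}

Condition on the marks of all dates, and consider all exercise rules given by sets $\{h_k\ge\varphi_k\}$ with $\varphi_k$ compatible. The fitted rule is one of them. On $n$ paths and at one date, there are at most $(v(n+1))^{2^p}$ allocations to the leaves. For each allocation, the $n$ decisions are affine inequalities in the $2^p$ leaf values, and they have at most $(n+1)^{2^p}$ outcomes. The truncated cash flows of these rules therefore satisfy the assumption of Lemma~\ref{lem:ulln} with $L=N2^p$. This gives $\E D\le C\eta$.

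The regression function of $Y$ is within $C/m$ of $F_j$ in $L^2(\mu_j)$. By \eqref{eq:prop}, the quantity $\varepsilon$ of Proposition~\ref{prop:greedy}, for $f=f_j$, satisfies
\[
 \varepsilon\le C\Big(\eta+\sum_{k>j}e_k\Big).
\]
The function $Y$ depends only on the paths and on the marks of later dates, so the proposition applies. We use it with \eqref{eq:smooth} and $\lambda=\bar\varepsilon^{-1/(4+4\kappa)}$. As $\kappa/(1+\kappa)=(1-\rho^2)/2$, it yields $\E\|\hat\cT-f_j\|_j^2\le C\bar\varepsilon^{\,4\theta_j}$ whenever $\bar\varepsilon\le1$. In both cases (a) and (b), we have $\bar\varepsilon\le C\varepsilon^{1/4}$ for $\varepsilon\le1$. Thus
\begin{equation}
\label{eq:rec}
 e_j\le C\Big(\eta+\sum_{k>j}e_k\Big)^{\theta_j}
\end{equation}
as soon as the expression in parentheses is small enough. For $\eta$ below a suitable constant, backward induction gives $e_j\le C\eta^{\theta_j\cdots\theta_{N-1}}\le C\eta^{2\gamma}$ for all $j$.

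{\bf Step 4: the two prices.}
Equation \eqref{eq:prop} with $j=0$ gives $\E[U_0-\hat L_0]\le C\eta^\gamma$. Next, apply Lemma~\ref{lem:ulln} with $n=M$ and $\varphi\equiv b$, and add the truncation error. This gives $\E|\hat U_0-\hat L_0|\le\E|(P_M-P)Z_{\hat\tau_1}|\le C\eta$.
\end{proof}

\section{Random forests}
\label{sec:forests}

We now let $\hat f_j$ be the average of $B$ trees of depth $p$, following \citet{Breiman}. Each tree has its own marks. It is grown on $m$ paths drawn uniformly among the $M$ simulated ones, with or without replacement. These draws are independent of the paths and of the marks.

\begin{theorem}
\label{thm:forest}
Assume {\rm(H1)}, {\rm(H2)} and condition {\rm(a)} or {\rm(b)} of Theorem~\ref{thm:main}. For all $B\ge1$ and $3\le m\le M$, the LS algorithm with random forests satisfies
\[
 \E|\hat U_0-U_0|+\E[U_0-\hat L_0]\le C\,H\left(\frac1p+\frac{\sqrt{B2^p\log(vm)}}{m^{1/3}}\right)^{\gamma},
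\]
where $C$ depends only on the same quantities as in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Let $\eta$ be the new quantity in parentheses. Steps 1 and 2 of the previous proof are unchanged. In Step 3, an exercise decision now involves $B$ allocations and is an affine inequality in $B2^p$ leaf values. Lemma~\ref{lem:ulln} thus applies with $L=NB2^p$.

Without replacement, the paths given to one tree are independent with law $P$, so $\E D\le C\eta$. With replacement, write $P_m-P=(P_m-P_M)+(P_M-P)$. Apply the lemma to the first term conditionally on the $M$ paths, and to the second term directly. Since $\log(vn)/n$ decreases for $n\ge3$, we again get $\E D\le C\eta$.

Consequently, the mean squared error of each tree at date $j$ is bounded by the right side of \eqref{eq:rec}, where $e_k$ is now the error of the forest at date $k$. By convexity, the same bound holds for their average. The induction and Step 4 then apply as before.
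\end{proof}

The factor $B$ comes from reusing the paths across dates. The theorem does not compare a forest with a single tree.

\section{Examples and lower bounds}
\label{sec:examples}

\subsection{Models and payoffs}

Let $\Sigma=\Delta+\beta\beta^\top$, with $\Delta$ diagonal positive definite and $\beta\ge0$. Then
\[
 \Sigma^{-1}=\Delta^{-1}-\frac{\Delta^{-1}\beta\beta^\top\Delta^{-1}}{1+\beta^\top\Delta^{-1}\beta}
\]
has the signs required by (H1). This covers independent assets, a constant correlation in $[0,1)$, and one-factor models with nonnegative loadings.

Let $\Phi\ge0$ be nondecreasing and positively homogeneous of degree one. Examples are the maximum, the minimum, any order statistic, arithmetic and geometric averages with nonnegative weights, and their compositions. Changing the log-prices by at most $z$ multiplies $\Phi(S)$ by a factor in $[e^{-z},e^z]$. The same is then true of $K+(\Phi-K)^+=\max(K,\Phi)$, while $(K-\Phi)^+$ changes by at most $K(1-e^{-z})$. With a nonnegative interest rate, calls and puts on $\Phi(S)$ therefore satisfy (H2) with $H=\max(K,\max_j\E Z_j)\le K+U_0$. The 40-asset basket put and the 50-asset max-call of \citet{EHL} satisfy (H1) and (H2), and they are symmetric.

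Without symmetry, some condition on $v$ is needed. If the payoff depends on one asset only, a branch cuts along that asset with probability at most $pv/d$.

\subsection{Options on the maximum}

We now show that two features of Theorem~\ref{thm:main} cannot be removed. Write $t=t_{N-1}$ and $\chi(z)=\min(z^+,1)$, and consider the contract
\begin{equation}
\label{eq:contract}
 h_N(x)=\chi\big(\max_ix_i-a\big),\qquad h_{N-1}\equiv c:=\E\,h_N(X_T),\qquad h_j\equiv0\quad(j\le N-2).
\end{equation}
Its holder can exchange a capped option on the best performance for a fixed rebate. It satisfies (H2) with $H=1$.

A \emph{depth-$p$ rule} is an exercise rule whose exercise set $S$ at time $t$ is a union of leaves of a tree of depth $p$, chosen in any way. The algorithm of Section~\ref{sec:LS} always produces such a rule. Exercising before $t$ pays nothing. Hence, with $f=f_{N-1}(X_t)$, the loss of the rule relative to $U_0$ is at least
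\begin{equation}
\label{eq:loss}
 \E(c-f)^+-\E\big[(c-f)\ind{X_t\in S}\big].
\end{equation}

\begin{proposition}
\label{prop:lower}
Let $\gamma'>(T-t)/(2t)$. For every large enough $p$, there are $d$ and $a$ such that, with $\Sigma=I_d$, every depth-$p$ rule for the contract \eqref{eq:contract} loses at least $p^{-\gamma'}$.
\end{proposition}

For equally spaced dates, no bound that is uniform in $d$ can thus have a depth exponent larger than $1/(2N-2)$, even for independent assets and a symmetric payoff.

\begin{proof}
Let $\rho^2=t/T$ and $a=\sqrt{2T\log d}$. We first bound $\Var f$ from below. Let $R=\max_{i\ge2}X_T^i$, so that $\P(R>a)\le1/2$, and put $\phi=\E[f|X_t^1]-\E\chi(R-a)$. Then
\[
 \tfrac12\,\P(X_T^1>a+1\,|\,X_t^1)\le\phi\le\P(X_T^1>a\,|\,X_t^1).
\]
The upper bound gives $\E\phi\le1/d$. By the lower bound, $4\E\phi^2$ is at least the probability that two $N(0,T)$ variables with correlation $\rho^2$ both exceed $a+1$. This bivariate Gaussian tail equals $d^{-2/(1+\rho^2)+o(1)}=d^{-1-\kappa+o(1)}$. Since $\kappa<1$, independence and symmetry give
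\[
 \Var f\ge d\,\Var\phi\ge d^{-\kappa-o(1)} .
\]

To decide whether $X_t\in S$, the tree reads at most $p$ coordinates, and we may let it read exactly $p$. The values read are i.i.d. Given these values, the other coordinates remain i.i.d. As $f_{N-1}$ is symmetric, the conditional expectation of $f$ given what was read has the law of $\E[f|X_t^1,\dots,X_t^p]$. By the Hoeffding decomposition, the variance of this variable is at most $(p/d)\Var f$.

On the other hand, $\E(c-f)^+=\frac12\E|f-c|\ge\frac12\Var f$, because $|f-c|\le1$. Hence \eqref{eq:loss} is at least
\[
 \tfrac12\Var f-\sqrt{(p/d)\Var f},
\]
which is at least $\frac14\Var f$ when $d\Var f\ge16p$. Note that $\kappa/(1-\kappa)=(T-t)/(2t)$. We conclude by taking $d=\lceil p^{\gamma''/\kappa}\rceil$ with $\kappa/(1-\kappa)<\gamma''<\gamma'$.
\end{proof}

The sign condition in (H1) cannot be replaced by the nonnegativity of the correlations.

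\begin{proposition}
There is $\delta>0$, depending only on $t$ and $T$, with the following property. For every $p$, there are $d$, $a$ and an invertible $\Sigma$ with entries in $[0,1]$ such that every depth-$p$ rule for the contract \eqref{eq:contract} loses at least $\delta$.
\end{proposition}

\begin{proof}
For $n\ge2$, choose unit vectors $e_1,\dots,e_d\in\R^n$, with $d\ge n$, such that $\max_ie_i\cdot z\ge(1-1/n)|z|$ for all $z$. Let $W^0$, $W$ and $\tilde W$ be independent standard Brownian motions in $\R$, $\R^n$ and $\R^d$. Set
\[
 X^i=\tfrac12(W^0+e_i\cdot W)+d^{-1}\tilde W^i,\qquad a=\tfrac12\sqrt{nT}.
\]
The matrix $\Sigma_{ik}=\frac14(1+e_i\cdot e_k)+d^{-2}\ind{i=k}$ is as required. Fix $p$ and let $n\to\infty$. In probability,
\[
 \max_iX_T^i-a=\frac12\Big(W^0_T+\frac{|W_T|^2-nT}{2\sqrt{nT}}\Big)+o(1).
\]
Put $\zeta_n=(|W_t|^2-nt)/(2\sqrt{nT})$, which converges in law to a nondegenerate Gaussian variable $\zeta$. Applying the central limit theorem to the increments after $t$, conditionally on time $t$, we obtain
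\[
 f=\Psi(W_t^0+\zeta_n)+o(1)\quad\text{in }L^1 .
\]
Here $\Psi(y)=\E\chi((y+\xi)/2)$, where $\xi$ is a centered nondegenerate Gaussian variable whose variance depends only on $t$ and $T$. The function $\Psi$ is Lipschitz and strictly increasing, with range $(0,1)$. Moreover, $c\to c_\infty=\E\Psi(W_t^0+\zeta)$, with $\zeta$ independent of $W^0_t$.

Given $W_t^0$ and $\tilde W_t$, the tree reads at most $p$ adaptively chosen linear forms of $W_t$. We may replace them by $p$ orthonormal forms. By rotation invariance, $|W_t|^2/t$ is then the sum of a $\chi^2_p$ variable and of a $\chi^2_{n-p}$ variable, the latter being independent of $W_t^0$ and of everything read. Thus $\zeta_n=\zeta_n'+o(1)$ in $L^1$, uniformly over trees, where $\zeta_n'$ is independent of $(W_t^0,\ind{X_t\in S})$ and its law does not depend on the tree. It follows that \eqref{eq:loss} is at least
\[
 \E\big(c_\infty-\Psi(W_t^0+\zeta)\big)^+-\E\Big(\E\big[c_\infty-\Psi(W_t^0+\zeta)\,\big|\,W_t^0\big]\Big)^+-o(1).
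\]
Given $W_t^0$, the variable $c_\infty-\Psi(W_t^0+\zeta)$ takes both signs with positive probability. The difference of the two expectations is therefore positive, and it does not depend on $p$. We take $\delta$ to be half of it.
\end{proof}

\section{Conclusion}

For monotone Lipschitz payoffs in totally positive Black--Scholes models with fixed dates, greedy trees and forests need a depth that does not depend on the number of assets. This holds when the nodes examine a fixed proportion of the assets, and also with one random direction per node when the problem is symmetric. The cells need not shrink in every direction: as long as part of the variance of the continuation value is unexplained, single cuts bring a gain that is bounded below independently of the dimension. We have not determined the best exponent of the depth. Our exponent $\gamma$ is multiplied by a small factor at each date, because the continuation value of a fitted rule need not be monotone. Proposition~\ref{prop:lower} only limits it to order $1/N$ for equally spaced dates.

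\begin{thebibliography}{99}
\small

\bibitem[Assing and Zhi(2022)]{AZ}
S.~Assing and X.~Zhi. Optimal stopping with trees: the details. arXiv:2210.04645, 2022.

\bibitem[Austin(2016)]{Austin}
T.~Austin. On the failure of concentration for the $\ell_\infty$-ball. \emph{Israel J. Math.}, 211, 2016.

\bibitem[Benjamini et~al.(1999)]{BKS}
I.~Benjamini, G.~Kalai and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 90, 1999.

\bibitem[Biau(2026)]{Biau}
G.~Biau. Influence as soft sparsity: estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648, 2026.

\bibitem[Blanc et~al.(2020)]{BLT}
G.~Blanc, J.~Lange and L.-Y. Tan. Provable guarantees for decision tree induction: the agnostic setting. \emph{ICML}, 2020.

\bibitem[Bouyrie(2017)]{Bouyrie}
R.~Bouyrie. An unified approach to the Junta theorem for discrete and continuous models. arXiv:1702.00753, 2017.

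\bibitem[Brascamp and Lieb(1976)]{BL}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.

\bibitem[Breiman(2001)]{Breiman}
L.~Breiman. Random forests. \emph{Machine Learning}, 45, 2001.

\bibitem[Broadie and Glasserman(1997)]{BG}
M.~Broadie and P.~Glasserman. Pricing American-style securities using simulation. \emph{J. Econom. Dynam. Control}, 21, 1997.

\bibitem[Chi et~al.(2022)]{CVFL}
C.-M. Chi, P.~Vossler, Y.~Fan and J.~Lv. Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.}, 50, 2022.

\bibitem[Ciocan and Mi\v{s}i\'c(2022)]{CM}
D.~F. Ciocan and V.~V. Mi\v{s}i\'c. Interpretable optimal stopping. \emph{Management Sci.}, 68, 2022.

\bibitem[Cl\'ement et~al.(2002)]{CLP}
E.~Cl\'ement, D.~Lamberton and P.~Protter. An analysis of a least squares regression method for American option pricing. \emph{Finance Stoch.}, 6, 2002.

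\bibitem[Egloff(2005)]{Egloff}
D.~Egloff. Monte Carlo algorithms for optimal stopping and statistical learning. \emph{Ann. Appl. Probab.}, 15, 2005.

\bibitem[El~Filali Ech-Chafiq et~al.(2022)]{EHL}
Z.~El~Filali Ech-Chafiq, P.~Henry-Labord\`ere and J.~Lelong. Pricing Bermudan options using regression trees/random forests. arXiv:2201.02587, 2022.

\bibitem[Friedgut(1998)]{Friedgut}
E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18, 1998.

\bibitem[Gonon(2024)]{Gonon}
L.~Gonon. Deep neural network expressivity for optimal stopping problems. \emph{Finance Stoch.}, 28, 2024.

\bibitem[Graham and Grimmett(2006)]{GG}
B.~T. Graham and G.~R. Grimmett. Influence and sharp-threshold theorems for monotonic measures. \emph{Ann. Probab.}, 34, 2006.

\bibitem[Kahn et~al.(1988)]{KKL}
J.~Kahn, G.~Kalai and N.~Linial. The influence of variables on Boolean functions. \emph{FOCS}, 1988.

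\bibitem[Karlin and Rinott(1980)]{KR}
S.~Karlin and Y.~Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{J. Multivariate Anal.}, 10, 1980.

\bibitem[Klusowski and Tian(2024)]{KT}
J.~M. Klusowski and P.~M. Tian. Large scale prediction with decision trees. \emph{J. Amer. Statist. Assoc.}, 119, 2024.

\bibitem[Lapeyre and Lelong(2021)]{LL}
B.~Lapeyre and J.~Lelong. Neural network regression for Bermudan option pricing. \emph{Monte Carlo Methods Appl.}, 27, 2021.

\bibitem[Longstaff and Schwartz(2001)]{LS}
F.~A. Longstaff and E.~S. Schwartz. Valuing American options by simulation: a simple least-squares approach. \emph{Rev. Financ. Stud.}, 14, 2001.

\bibitem[Mazumder and Wang(2023)]{MW}
R.~Mazumder and H.~Wang. On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114, 2023.

\bibitem[Nelson(1973)]{Nelson}
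E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 12, 1973.

\bibitem[Scornet et~al.(2015)]{SBV}
E.~Scornet, G.~Biau and J.-P. Vert. Consistency of random forests. \emph{Ann. Statist.}, 43, 2015.

\bibitem[Syrgkanis and Zampetakis(2020)]{SZ}
V.~Syrgkanis and M.~Zampetakis. Estimation and inference with trees and forests in high dimensions. arXiv:2007.03210, 2020.

\bibitem[Tan et~al.(2024)]{TKB}
Y.~S. Tan, J.~M. Klusowski and K.~Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

\bibitem[Zanger(2018)]{Zanger}
D.~Z. Zanger. Convergence of a least-squares Monte Carlo algorithm for American option pricing with dependent sample data. \emph{Math. Finance}, 28, 2018.

\end{thebibliography}

\end{document}
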